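# Optimal Bias-Correction and Valid Inference in High-Dimensional Ridge Regression: How Strong Must the Signals Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ exceeds the sample size $n$, the de-biased ridge estimator of Gao and Tsay (2024) retains a bias in the null space of the design. They remove it by screening, assuming that the $s$ nonzero coefficients are polynomially larger than $n^{-1/2}$. We determine how much signal strength is needed. Let the nonzero coefficients be at least $\mu\sigma/\sqrt n$ in size, where $\sigma$ is the noise level. For every fixed design satisfying their eigenvalue conditions, the least worst-case bias among all estimators with variance $O(1/n)$ lies between multiples of $(\sigma s/n)e^{-2\mu^2}$ and $(\sigma s/n)e^{-c\mu^2}$. For incoherent designs and $1\ll\mu^2\ll\log n$, we find the exact exponents of the bias-variance trade-off: they are the areas of a disc inside and outside a strip. For $s\gg\sqrt n$, the threshold for root-$n$ confidence intervals is $\mu^2\asymp\log(s^2/n)$. Its constant is always at least $1/\pi$, and it equals $1/\pi$ for incoherent designs when $s=n^{1/2+o(1)}$.

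> Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise. —John W. Tukey (1962)

## 1 Introduction

Ridge regression (Hoerl and Kennard, 1970) is stable and has a closed form even when $p>n$, but its bias obstructs tests and confidence intervals. Gao and Tsay (2024) correct this bias iteratively. The correction is complete when $p<n$. When $p>n$, it leaves the projection of the coefficient vector on the null space of the design, which no linear map of the response can recover; see also Shao and Deng (2012).

Their main result for $p>n$ (Theorems 5 and 6) removes the remaining bias by ridge screening and gives a normal limit. It requires each nonzero coefficient to be at least of order $n^{-\varrho}$ with $\varrho<1/2$, and to dominate the corresponding coordinate of the remaining bias. Writing the smallest nonzero magnitude as $\mu\sigma/\sqrt n$, the first requirement is $\mu^2\gtrsim n^{1-2\varrho}$.

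Earlier work mainly treats two extremes. With no condition on $\mu$, the corrections of Bühlmann (2013), Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) start from the Lasso, and the usual condition for root-$n$ inference is $s\log p=o(\sqrt n)$. With $\mu^2\gtrsim\log p$, concave penalties recover the support and reproduce the oracle estimator (Zhang, 2010). Ndaoud (2020) obtains the oracle $\ell_2$-rate when $\mu^2\gtrsim\log(ep/s)$, and Li (2020) reduces the bias of the de-biased Lasso when most signals are strong. The optimality theory of Cai and Guo (2017), Javanmard and Montanari (2018), Xie and Huang (2026) and, for dense coefficients, Lu (2026) concerns random designs and has no signal-strength parameter. Ben-Haim and Eldar (2010), Jung et al. (2014) and Derumigny and Schmidt-Hieber (2023) give variance bounds under bias constraints in sparse models. To our knowledge, these works identify neither the least bias as a function of $\mu$ nor the least $\mu$ that permits root-$n$ inference.

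This paper makes four contributions. First, under the eigenvalue conditions of Gao and Tsay alone, we construct an estimator with variance $O(1/n)$ and bias $O((s/n)e^{-c\mu^2})$. Second, we show that no estimator, linear or not, improves on the form of this bound. Third, we compute the exact exponents of the bias-variance trade-off for incoherent designs and moderate $\mu$. Finally, we replace the condition $\mu^2\gtrsim n^{1-2\varrho}$ by $\mu^2\gtrsim\log(s^2/n)$, prove that it is necessary, and find the sharp constant $1/\pi$ near the critical sparsity.

Several tools are borrowed. The penalty is that of Zhang (2010), and the use of an oversized screen follows Jain et al. (2014). Splitting the response by added noise is studied by Rasines and Young (2023). Lemma 4 is a form of Kashin's representation (Lyubarskii and Vershynin, 2010). The duality between approximation and moment matching is used by Cai and Low (2011), and by Wu and Yang (2019) in a problem with a gap around zero. Polyanskiy and Wu (2019) combine it with the three-lines theorem.

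Section 2 presents the method and the results, and Section 3 concludes. All proofs are in the Supplementary Material.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_0$ counts nonzero entries. The Euclidean norm of the $k$ entries of $x$ largest in magnitude is $\|x\|_{(k)}$. The vector $x_{\mathcal T}$ agrees with $x$ on $\mathcal T$ and vanishes elsewhere. $X^+$ is the Moore–Penrose inverse. Unless stated otherwise, $c$ and $C$ are positive constants depending only on those in the assumptions.

## 2 Models and Methodology

### 2.1 High-dimensional Linear Regression

Consider
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $\sigma$ is known and $X$ is a fixed $n\times p$ matrix with $p>n$. Its columns are scaled to have squared norm $n$.

**Assumption 1.** The nonzero eigenvalues of $X'X$ lie in $[c_1n,c_2n]$.

**Assumption 2.** For some integer $N\ge c_3n$, we have $\|Xh\|^2\ge c_1n\|h\|^2$ whenever $\|h\|_0\le N$.

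These are the design conditions in Assumptions 3 and 4 of Gao and Tsay (2024), with a screening size of order $n$ as in their Remark 4. Taking traces gives $p\le c_2n$. A known, well-conditioned error covariance reduces to this setting by whitening and rescaling the columns.

Let $P=X^+X$ and $Q=I_p-P$, so that $Q$ is their $U_2U_2'$. As the number of iterations grows, their de-biased ridge estimator converges to $X^+y$, which has mean $\beta-Q\beta$. The task is therefore to estimate contrasts of $Q\beta$. We work uniformly over
$$\Theta(s,\mu)=\{\beta:\ \|\beta\|_0\le s,\ \ |\beta_j|\ge\mu\sigma/\sqrt n\text{ whenever }\beta_j\ne0\}.$$

### 2.2 Ridge Screening

Draw an independent $\tilde\varepsilon\sim N(0,\sigma^2I_n)$, and form the independent vectors $z_1=X^+(y+\tilde\varepsilon)$ and $z_2=X^+(y-\tilde\varepsilon)$. Choose a screening size $m\le N/3$ and put
$$\gamma=\frac{c_1}{c_2},\quad \omega=\frac{\gamma^2}{48},\quad v^2=\frac{2\sigma^2}{c_1n},\quad \ell=\log\frac{ep}{m},\quad \tau=\frac{4v\sqrt\ell}{\omega}.$$
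Let $\rho(b)=\int_0^{|b|}(\tau-\gamma x/2)_+\,dx$. For weights $w\in[0,1]^p$, define
$$F(z;w)=\max_{\|b\|_0\le m}\Big\{z'b-\tfrac12b'Pb-\sum_jw_j\rho(b_j)\Big\}.\tag{1}$$
The screening estimator $\hat b$ is a maximiser for $z=z_1$ and $w=(1,\dots,1)$.

To compute it, let $S_w$ act coordinatewise by $x\mapsto\arg\min_b\{(b-x)^2/2+w_j\rho(b)\}$. Let $H_m$ retain the $m$ entries of largest magnitude. Starting from zero, iterate
$$b^{(k+1)}=H_mS_w\big(z+Qb^{(k)}\big).\tag{2}$$
Each step adds back the estimated remaining bias, shrinks, and screens. By Lemma 1, outside an event of probability $2e^{-2m\ell}$, the iteration converges geometrically to the maximiser in every use made of (1) below.

**Theorem 1.** *Let Assumptions 1–2 hold, $1\le s\le\omega^2m$ and $\beta\in\Theta(s,\mu)$. Then*
$$E\,\#\{j:\beta_j\ne0,\ |\hat b_j|<\tau\}\le s\big(e^{C\ell-c\mu^2}+e^{-m\ell}\big).$$

**Remark 1.** With $m\asymp n$, the selected model contains the true one with probability tending to one as soon as $se^{-c\mu^2}\to0$. No condition on $Q\beta$ is needed. The next step also works when many signals are missed.

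### 2.3 Bias-Correction

Put $w_j=(1-|\hat b_j|/\tau)_+$, which removes the penalty from the clearly selected variables. For $r\ne0$, estimate $r'\beta$ by
$$T_r=\frac{F(z_2+tr;w)-F(z_2-tr;w)}{2t},\qquad t=\frac{\omega\tau\sqrt m}{\|r\|_{(2m)}}.\tag{3}$$
A small $t$ would give the usual plug-in estimator. We take $t$ large because a missed signal changes $F$ by at most $\sup\rho$, and this error is then divided by $t$.

**Theorem 2.** *Under the conditions of Theorem 1, $\operatorname{sd}(T_r)\le Cv\|r\|_{(2m)}$ and*
$$|ET_r-r'\beta|\le Cv\sqrt{\ell/m}\;\|r\|_{(2m)}\big(se^{C\ell-c\mu^2}+me^{-m\ell}\big).$$

**Remark 2.** These bounds are unconditional, so they account for the effect of selection. Averaging $T_r$ over $\tilde\varepsilon$ gives a non-randomised estimator with the same bounds.

### 2.4 Bias-Variance Trade-off

Fix a unit vector $a$ with $Xa=0$, so that $a'\beta=a'Q\beta$ is a contrast of the remaining bias. Define
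$$\mathrm{Bias}^*(s,\mu,V)=\inf\Big\{\sup_{\Theta(s,\mu)}|E_\beta T-a'\beta|:\ \sup_{\Theta(s,\mu)}\operatorname{Var}_\beta T\le V\sigma^2/n\Big\},$$
where $T$ ranges over all estimators, possibly randomised.

For $R\ge1$, let $A_{\rm in}(R)$ and $A_{\rm out}(R)$ be the areas of the disc $\{x_1^2+x_2^2\le R^2\}$ inside and outside the strip $\{|x_1|\le1\}$. With $\theta=\arccos(1/R)$,
$$A_{\rm out}(R)=2R^2\theta-2\tan\theta,\qquad A_{\rm in}(R)=\pi R^2-A_{\rm out}(R).$$

**Theorem 3.** *Let Assumption 1 hold. Suppose $s,V\ge1$, $\mu>0$ and $R>1$ satisfy*
$$48^2c_2V\le\min\big\{e^{A_{\rm out}(R)\mu^2},\sqrt{p/s}\big\}.$$
*Then*
$$\mathrm{Bias}^*(s,\mu,V)\ge\frac{\mu}{24R}\,\frac{\sigma s}{\sqrt{np}}\,e^{-A_{\rm in}(R)\mu^2/2}.$$

**Corollary 1.** *Let Assumptions 1–2 hold and fix a sufficiently large $V$. With constants that may depend on $V$, for all $1\le s\le cn$ and $0\le\mu^2\le n$,*
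$$c\,\frac{\sigma s}{n}e^{-2\mu^2}\le\mathrm{Bias}^*(s,\mu,V)\le C\,\frac{\sigma s}{n}e^{-c\mu^2}.$$
*The upper bound is attained by $T_a$ with $m=\lfloor N/3\rfloor$, which uses neither $s$ nor $\mu$.*

The exponent in Theorem 3 is exact for incoherent designs. Write $G=X'X/n$.

**Assumption 3.** For every $k$ and all $k$-sparse unit vectors $h,\tilde h$, we have $|\tilde h'(I_p-G)h|\le c_4\sqrt{k\log p/n}$.

By standard bounds (Vershynin, 2012), Assumptions 1–3 hold with probability tending to one for a column-scaled matrix of independent standard normals when $p/n$ tends to a constant above one.

**Theorem 4.** *Let Assumptions 1–3 hold, and let $1\le s\le n^{1-\delta}$ for some $\delta>0$. Suppose that $\mu,V\to\infty$, $\mu^2=o(\log n)$, and $\mu^{-2}\log V\to A_{\rm out}(R)$ for some $R\ge1$. Then*
$$\mathrm{Bias}^*(s,\mu,V)^2=\Big(\frac{\sigma s}{n}\Big)^2\exp\big\{-(A_{\rm in}(R)+o(1))\mu^2\big\}.$$

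**Remark 3.** If $V$ grows slowly, then $R=1$ and the least bias is $(\sigma s/n)e^{-(\pi/2+o(1))\mu^2}$. By comparison, an oracle who knows all other coefficients mistakes the sign of a coefficient $\pm\mu\sigma/\sqrt n$ with probability $e^{-(1/2+o(1))\mu^2}$. The exponent of the optimal bias is $\pi$ times that of this error probability.

### 2.5 Inference

Now let $a$ be any contrast with $Qa\ne0$. Lemma 4 supplies a vector $r$, depending only on $X$ and $a$, such that
$$Qr=Qa,\qquad \|r\|_\infty\le C\|Qa\|/\sqrt n,\qquad \|a-r\|\ge\|Qa\|.\tag{4}$$
Define
$$\hat T=(a-r)'X^+y+T_r,\qquad \mathrm{se}=\sigma\|(X^+)'(a-r)\|.$$
Note that $\mathrm{se}\le C\sigma\|a\|/\sqrt n$.

Fix $\alpha\in(0,1/2)$. A *root-$n$ interval* for $a'\beta$ has coverage at least $1-\alpha-o(1)$ and expected length $O(\sigma\|a\|/\sqrt n)$, both uniformly over $\Theta(s,\mu)$.

**Theorem 5.** *Let Assumptions 1–2 hold, and fix $\eta_0\in(0,1)$.*

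*(i) Suppose $s=o(n)$ and $se^{-c\mu^2}=o(\sqrt n)$, with $c$ as in Theorem 2. If $m/n\to0$ slowly enough, then uniformly over $\Theta(s,\mu)$,*
$$(\hat T-a'\beta)/\mathrm{se}\longrightarrow_d N(0,1).$$

*(ii) Suppose $s/\sqrt n\to\infty$, $s\le n$, and $\|Qa\|/\|a\|$ is bounded away from zero. No root-$n$ interval exists if*
$$\mu^2\le\frac{1-\eta_0}{\pi}\log\frac{s^2}{n}.$$

*(iii) Let Assumption 3 also hold. There is $\delta>0$ such that, when $s/\sqrt n\to\infty$ and $s\le n^{1/2+\delta}$, a root-$n$ interval exists if*
$$\mu^2\ge\frac{1+\eta_0}{\pi}\log\frac{s^2}{n}.$$

**Remark 4.** (i) Parts (i) and (ii) place the threshold at $\mu^2\asymp\log(s^2/n)$ throughout $\sqrt n\ll s\ll n$. For $s=n^{1/2+o(1)}$, this is of smaller order than the usual requirement $\log p$. For polynomially larger $s$ the orders agree, and the new information is necessity.

(ii) Since $\sum_j\|Qe_j\|^2\ge p-n$, part (ii) applies to a positive fraction of the individual coefficients whenever $p/n$ stays above a constant larger than one.

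## 3 Conclusion

The bias left by ridge regression when $p>n$ can be reduced exponentially in the squared signal strength, and no faster. This determines the order of the weakest signal condition for valid root-$n$ inference. Three questions remain open: the exact constant in Theorem 5 when $s$ is a fixed power of $n$ above $1/2$, the exact exponents for coherent designs, and adaptation to an unknown $\sigma$. The estimator behind Theorem 4 establishes attainability; we have not studied its numerical performance.

# Supplementary Material

## A Proofs of the Theorems

### A.1 Screening and Bias-Correction

For every $N$-sparse $h$, we have $h'Ph\ge\|Xh\|^2/(c_2n)\ge\gamma\|h\|^2$. Also $0\le\rho\le\tau^2/\gamma$.

The vectors $\xi_i=z_i-P\beta$ are independent centred Gaussians with covariance at most $v^2I_p$. Put $W_i=\|\xi_i\|_{(2m)}$ and $\mathcal E_i=\{W_i\le\omega\tau\sqrt m\}$. Summing over supports gives $E\exp\{W_i^2/(4v^2)\}\le\binom p{2m}2^m\le e^{2m\ell}$. Hence
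$$\Pr(\mathcal E_i^c)\le e^{-2m\ell},\qquad EW_i^q\le C_q(\tau^2m)^{q/2}.\tag{A.1}$$

Suppose a function $g$ of $(\xi_1,\xi_2)$ is $L$-Lipschitz and bounded by $M$ on a set $\mathcal E$. Extend it from $\mathcal E$ with the same two bounds, and apply the Gaussian Poincaré inequality to the extension. This gives
$$\operatorname{sd}(g)\le Lv+\{E(|g|+M)^21_{\mathcal E^c}\}^{1/2}.\tag{A.2}$$

Substituting $b=\beta+h$ in (1) yields $F(P\beta+x;w)=\tfrac12\beta'P\beta+x'\beta+F_\beta(x;w)$, where
$$F_\beta(x;w)=\max_{\|\beta+h\|_0\le m}\Big\{x'h-\tfrac12h'Ph-\sum_jw_j\rho(\beta_j+h_j)\Big\}.$$

**Lemma 1.** *Let $\mathcal S=\operatorname{supp}\beta$ have at most $\omega^2m$ elements. Put $s_w=\sum_{j\in\mathcal S}w_j$, $\mathcal A=\{j:w_j<1\}$ and $W=\|x\|_{(2m)}$. Let $b=\beta+h$ maximise (1) at $z=P\beta+x$.*

*(a) We have $-s_w\tau^2/\gamma\le F_\beta(x;w)\le W^2/(2\gamma)$ and $\|h\|\le2(W+\tau\sqrt{s_w})/\gamma$.*

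*Suppose further that $W\le2\omega\tau\sqrt m$ and $|\mathcal A|\le\gamma^2m/16$.*

*(b) We have $|\operatorname{supp}b\cup\mathcal S|\le|\mathcal A|+\gamma^2m/16$ and $|F_\beta(x;w)-F(x;w)|\le s_w\tau^2/\gamma$.*

*(c) The maximiser is unique, satisfies $b=S_w(z+Qb)$, and is $(4/\gamma)$-Lipschitz on this set of $x$. Iteration (2) converges to it at rate $1-\gamma^2/4$.*

**Proof.** (a) The vector $h$ is $2m$-sparse, and zero is feasible. Therefore
$$-s_w\tau^2/\gamma\le F_\beta(x;w)\le W\|h\|-\gamma\|h\|^2/2,$$
which gives both claims.

(b) Let $\mathcal J=\operatorname{supp}b\setminus(\mathcal S\cup\mathcal A)$. For $j\in\mathcal J$, stationarity gives $\tau\le|x_j|+|(Ph)_j|+\gamma|h_j|/2$. Thus
$$\tau\sqrt{|\mathcal J|}\le W+\tfrac32\|h\|\le11\omega\tau\sqrt m/\gamma,$$
and $|\mathcal J|+|\mathcal S|\le122\omega^2m/\gamma^2\le\gamma^2m/16$.

In particular, $h$ is feasible for $F(x;w)$. The same support bound with $\beta=0$ shows that a maximiser for $F(x;w)$ is feasible for $F_\beta(x;w)$. The two objectives differ by at most $s_w\tau^2/\gamma$, proving (b).

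(c) The sparsity constraint is slack, so $b$ is optimal in each coordinate separately. Since $P_{jj}\le1$, it remains optimal when the coordinatewise curvature at $b$ is increased to one. This is the equation $b=S_w(z+Qb)$.

The function $\rho(b)+\gamma b^2/4$ is convex, so each coordinate of $S_w$ is $(1-\gamma/2)^{-1}$-Lipschitz. Principal submatrices of $Q$ of size at most $N$ have norm at most $1-\gamma$. Consequently, for any $b,\tilde b$ supported in a set $\mathcal U$ of size at most $N$,
$$\|\{S_w(z+Qb)-S_w(\tilde z+Q\tilde b)\}_{\mathcal U}\|\le2\|z-\tilde z\|+(1-\gamma/2)\|b-\tilde b\|.\tag{A.3}$$
This proves uniqueness and the Lipschitz bound.

For convergence, put $d=S_w(z+Qb^{(k)})$ and $\mathcal B=\operatorname{supp}b$, and let $\mathcal T$ be the set retained by $H_m$. Then
$$b^{(k+1)}-b=(d-b)_{\mathcal T\cup\mathcal B}-d_{\mathcal B\setminus\mathcal T}.$$
Since $|\mathcal B|\le\gamma^2m/8$,
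$$\|d_{\mathcal B\setminus\mathcal T}\|^2\le\frac{|\mathcal B|}{m-|\mathcal B|}\|d_{\mathcal T\setminus\mathcal B}\|^2\le\frac{\gamma^2}4\|(d-b)_{\mathcal T}\|^2.$$
Together with (A.3), this gives the contraction factor $(1+\gamma/2)(1-\gamma/2)$. $\square$

**Proof of Theorem 1.** Work on $\mathcal E_1$. Let $b^\circ=\beta+h^\circ$ maximise (1) at $z_1$, with weights $w^\circ$ equal to zero on $\mathcal S$ and one elsewhere. For these weights the objectives of $F_\beta$ and $F$ coincide. By Lemma 1 and its proof, $h^\circ$ is the unique maximiser for $F(\xi_1;w^\circ)$. It is therefore odd and $(4/\gamma)$-Lipschitz in $\xi_1$.

Each coordinate of $h^\circ$ has an odd Lipschitz extension from the symmetric set $\mathcal E_1$. Gaussian concentration gives
$$\Pr(|h_j^\circ|>x,\ \mathcal E_1)\le2e^{-cx^2/v^2},\qquad x\ge0.$$
Let $\mathcal N=\{j\in\mathcal S:|b_j^\circ|<2\tau/\gamma\}$. Using $(x-x')_+^2\ge x^2/2-x'^2$ for $x,x'\ge0$, we obtain $E|\mathcal N|1_{\mathcal E_1}\le2se^{C\ell-c\mu^2}$.

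Let $S$ be the shrinkage map with unit weights. It moves a coordinate by at most $\tau$, and it fixes coordinates of magnitude at least $2\tau/\gamma$. The fixed-point equation for $b^\circ$ therefore gives $\|b^\circ-S(z_1+Qb^\circ)\|\le\tau\sqrt{|\mathcal N|}$. By (A.3),
$$\|\hat b-b^\circ\|\le(2\tau/\gamma)\sqrt{|\mathcal N|}.$$
If $j\in\mathcal S\setminus\mathcal N$ and $|\hat b_j|<\tau$, then $|\hat b_j-b_j^\circ|\ge\tau/\gamma$. The count in the theorem is thus at most $5|\mathcal N|$ on $\mathcal E_1$. It is at most $s$ elsewhere, and (A.1) completes the proof. $\square$

**Proof of Theorem 2.** We have
$$T_r-r'\beta=\frac{F_\beta(\xi_2+tr;w)-F_\beta(\xi_2-tr;w)}{2t}.$$
Let $T^\circ$ be the right-hand side with $F$ in place of $F_\beta$. The function $F(\cdot;w)$ is even, and $\xi_2$ is symmetric and independent of $w$. Hence $ET^\circ=0$. By Lemma 1(a), both $|T^\circ|$ and $|T_r-r'\beta|$ are always at most $C(W_2^2+\tau^2m)/t$.

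On $\mathcal E=\mathcal E_1\cap\mathcal E_2$, Lemma 1(b) applied to $\hat b$ gives $|\mathcal A|\le\gamma^2m/16$. Also $\|\xi_2\pm tr\|_{(2m)}\le2\omega\tau\sqrt m$. A second application gives $|T_r-r'\beta-T^\circ|\le s_w\tau^2/(\gamma t)$. By (A.1) and the Cauchy–Schwarz inequality,
$$|ET_r-r'\beta|\le C(\tau^2/t)(Es_w+me^{-m\ell}).$$
Theorem 1 bounds $Es_w$, and $\tau^2/t=Cv\sqrt{\ell/m}\,\|r\|_{(2m)}$. This proves the bias bound.

On $\mathcal E$, Lemma 1(a) shows that $T_r$ is $C\tau\sqrt m/t$-Lipschitz in $\xi_2$. Changing $\xi_1$ to $\tilde\xi_1$ changes $F$ by at most
$$(\tau^2/\gamma)\|w-\tilde w\|_1\le C\tau\sqrt m\,\|\xi_1-\tilde\xi_1\|,$$
by Lemma 1(c) and the sparsity of $\hat b$. Thus (A.2) applies to $T_r-r'\beta$ with $L=C\|r\|_{(2m)}$. Its last term is at most $C(\tau^2m/t)e^{-m\ell/2}\le Cv\|r\|_{(2m)}$. $\square$

### A.2 The Lower Bound

Write $A=A_{\rm in}(R)/2$ and $B=A_{\rm out}(R)/2=R^2\theta-\tan\theta$, so that $A+B=\pi R^2/2$. For an entire function, put
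$$\|\phi\|_{\mathcal F}^2=\sum_{q\ge0}|\phi^{(q)}(0)|^2/q!.$$
Both this subsection and the next use
$$\zeta(u)=\operatorname{sech}u+i\tanh u=\tan(\pi/4+iu/2).$$
On the closed strip $-\pi/2\le\operatorname{Im}u\le0$, the function $1/\zeta$ is analytic, has modulus at most one, and has nonnegative real part. For real $u$, $|\zeta|=1$.

**Lemma 2.** *Let $\phi$ be odd with $\|\phi\|_{\mathcal F}<\infty$, and put $M(\phi)=\sup_{x\ge\mu}(\mu/x)^2|\phi(x)|$. Then*
$$|\phi'(0)|\le\max\big\{2e^{-B\mu^2}\|\phi\|_{\mathcal F},\ (3R/\mu)e^{A\mu^2}M(\phi)\big\}.$$

**Proof.** Write $\phi(z)=zf(z^2)$ with $f$ entire. The Cauchy–Schwarz inequality gives $|f(z)|\le\|\phi\|_{\mathcal F}e^{|z|/2}$. On the strip, define
$$\chi=1+\zeta^{-2}-2R^2(1-i\sinh u),\qquad \Psi=R^2\cosh u-\zeta^{-1}-iR^2u,$$
$$H=(1+\zeta^{-2})f(\mu^2\chi)e^{-\mu^2\Psi}.$$
Note that $\zeta\chi/2=\operatorname{sech}u-R^2\cosh u$. For real $u$, this gives $\operatorname{Re}\Psi=|\chi|/2$, and hence $|H|\le2\|\phi\|_{\mathcal F}$.

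For $u=x-i\pi/2$, we have $\operatorname{Re}\Psi=-\pi R^2/2$ and
$$1+\zeta^{-2}=\operatorname{sech}^2(x/2),\qquad \chi=\operatorname{sech}^2(x/2)+4R^2\sinh^2(x/2)\ge1.$$
Here $|f(\mu^2\chi)|\le M(\phi)\sqrt\chi/\mu$ and $(1+\zeta^{-2})\sqrt\chi\le3R$. So $|H|\le(3R/\mu)M(\phi)e^{\pi R^2\mu^2/2}$ on this line.

Within the strip, $|H|\le\exp(C'e^{|\operatorname{Re}u|})$ for some finite $C'$. The Phragmén–Lindelöf principle for a strip of width $\pi/2$ permits growth $\exp(C'e^{k|\operatorname{Re}u|})$ with any $k<2$. Thus $|H|$ is everywhere at most the larger boundary bound.

At $u=-i\theta$, $\zeta$ is real, $\chi=0$ and $\Psi=-B$. Hence $|H(-i\theta)|\ge|\phi'(0)|e^{B\mu^2}$, which proves the lemma. $\square$

**Lemma 3.** *For every $\Gamma\ge(3R/\mu)e^{A\mu^2}$, there is a random variable $Y$ with finitely many values in $\{0\}\cup\{|x|\ge\mu\}$ such that $EY^2=\mu^2$ and*
$$\sum_{q\ \mathrm{odd}}\frac{(\Gamma EY^q-1_{\{q=1\}})^2}{q!}\le9e^{-2B\mu^2}.$$

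**Proof.** Work in the Hilbert space of odd real power series with norm $\|\cdot\|_{\mathcal F}$. Evaluation at $x$ is represented by $k_x(z)=\sinh(xz)$, and differentiation at zero by the function $z$. Let
$$\mathcal C=\Gamma\operatorname{conv}\{\pm(\mu/x)^2k_x:x\ge\mu\}.$$
By convex separation and Lemma 2,
$$\operatorname{dist}(z,\mathcal C)=\sup_{\|\phi\|_{\mathcal F}\le1}\{\phi'(0)-\Gamma M(\phi)\}\le2e^{-B\mu^2}.$$
Choose a point of $\mathcal C$ within $3e^{-B\mu^2}$ of $z$. Draw $\pm x$ according to its convex weights. Let $Y=\pm x$ with probability $(\mu/x)^2$, and $Y=0$ otherwise. The chosen point is $\Gamma Ek_Y$, and expanding its squared distance from $z$ gives the claim. $\square$

**Proof of Theorem 3.** Rescale so that $\sigma=\sqrt n$. The likelihood ratios $L_d=dP_{\beta+d}/dP_\beta$ satisfy $E_\beta L_dL_{\tilde d}=\exp(d'G\tilde d)$. The entrywise powers of $G$ satisfy $\|G^{\circ q}\|\le c_2$. Indeed, $G$ has unit diagonal, so the Schur product theorem gives
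$$c_2I_p-G^{\circ q}=(c_2I_p-G)\circ G^{\circ(q-1)}\succeq0.$$
Take $Y$ from Lemma 3 with $\Gamma=(3R/\mu)e^{A\mu^2}$. The hypothesis implies $\Gamma EY\in[1/2,3/2]$.

*The priors.* Let $\mathcal H$ index the $\lfloor s/2\rfloor$ largest $|a_k|$, and put $J=\lceil s/2\rceil$. Independently draw $Y_1,\dots,Y_J$ distributed as $Y$, and indices $K_1,\dots,K_J$ with $\Pr(K_i=k)=|a_k|/\sqrt p$. With the remaining probability, $K_i$ selects no coordinate. For signs $\epsilon\in\{\pm1\}^J$, define $\beta(\epsilon)$ as follows.

- For $k\in\mathcal H$, set $\beta_k=\Lambda+\operatorname{sign}(a_k)\sum_{i:K_i=k}\epsilon_iY_i$, where $\Lambda=\mu+J\max|Y|$.
- For $k\notin\mathcal H$, set $\beta_k=\operatorname{sign}(a_k)\epsilon_iY_i$ if exactly one $i$ has $K_i=k$. Otherwise set $\beta_k=0$.

Every such vector belongs to $\Theta(s,\mu)$.

*Changing one sign.* Change $\epsilon_i$ from $-1$ to $1$, and condition on all other pairs $(K_l,Y_l)$. Let $\beta$ be the vector built from those pairs, and let $\mathcal K$ be the indices outside $\mathcal H$ that they select. Since $|a_k|\le\sqrt{2/s}$ outside $\mathcal H$,
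$$\Pr(k\in\mathcal K)\le\sqrt{s/p},\qquad E\|a_{\mathcal K}\|^2\le\sqrt{s/p}.\tag{A.4}$$
If $K_i\in\mathcal K$, nothing changes. If $K_i=k\notin\mathcal K$, the parameter moves from $\beta-d_k$ to $\beta+d_k$, where $d_k=\operatorname{sign}(a_k)Y_ie_k$. The mean of the target therefore increases by
$$\frac{2EY}{\sqrt p}(1-E\|a_{\mathcal K}\|^2)\ge\frac{1-\sqrt{s/p}}{\Gamma\sqrt p}.\tag{A.5}$$

The conditional change in the mean of a statistic $T$ is $\operatorname{Cov}_\beta(T,\Delta)$, where
$$\Delta=p^{-1/2}\sum_{k\notin\mathcal K}|a_k|\,E_{Y_i}(L_{d_k}-L_{-d_k}).$$
Put $m_q=(EY^q)(a-a_{\mathcal K})$. Expanding the hyperbolic sine gives
$$E_\beta\Delta^2=\frac4p\sum_{q\ \mathrm{odd}}\frac{m_q'G^{\circ q}m_q}{q!}\le\frac{4c_2}{p\Gamma^2}\Big(\frac94\|a_{\mathcal K}\|^2+9e^{-2B\mu^2}\Big).$$
Here we used $Ga=0$ for $q=1$, and Lemma 3 for $q\ge3$. By (A.4), the unconditional change in the mean of $T$ is at most
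$$\frac{2\sqrt{c_2}}{\Gamma\sqrt p}\Big\{\frac32(s/p)^{1/4}+3e^{-B\mu^2}\Big\}\sup_{\Theta(s,\mu)}\operatorname{sd}_\beta(T)\tag{A.6}$$
in absolute value.

*Summing the changes.* If the variance is at most $V$, the hypothesis makes (A.6) at most $3/(16\Gamma\sqrt p)$. By (A.5), each sign change lowers the average bias by at least $1/(2\Gamma\sqrt p)$. Changing all $J$ signs shows that twice the worst-case absolute bias is at least $s/(4\Gamma\sqrt p)$. Restoring the unit $\sigma/\sqrt n$ proves the theorem. $\square$

**Proof of Corollary 1.** The upper bound is Theorem 2 with $r=a$ and $m=\lfloor N/3\rfloor$, for which $\ell\le C$. For the lower bound, note that $\mathrm{Bias}^*$ is nonincreasing in $\mu$. Apply Theorem 3 with $\pi R^2=4$ and with $\mu$ replaced by $\max(\mu,\mu_0)$, where $\mu_0$ is a large constant depending on $V$. $\square$

### A.3 Attaining the Exponent

**Lemma 4.** *Under Assumptions 1–2, a vector satisfying (4) exists.*

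**Proof.** Let $Xh=0$, and let $\mathcal T$ index the $N$ largest $|h_j|$. Then
$$\sqrt\gamma\|h_{\mathcal T}\|\le\|Ph_{\mathcal T}\|=\|Ph_{\mathcal T^c}\|\le\|h_{\mathcal T^c}\|\le\|h\|_1/\sqrt N.$$
Thus $|a'h|\le2\|Qa\|\|h\|_1/\sqrt{\gamma N}$ on the null space. The Hahn–Banach theorem gives $r_0$ with the first two properties in (4).

Let $d$ be an extreme point of $[-1,1]^p\cap\operatorname{range}P$. It has at least $\operatorname{rank}P\ge N$ entries of modulus one. By the parallelogram law, one of $r_0\pm\|Qa\|d/\sqrt N$ has all three properties. $\square$

In the rest of this subsection, constants may depend on $R$ and $\eta$.

**Lemma 5.** *Fix $R\ge1$ and $\eta\in(0,1/4)$, and let $Z\sim N(0,1)$. For all large $\mu$, there is a smooth odd real function $\hat\phi$, bounded together with its first three derivatives by $e^{C\mu^2}$, with the following properties. The function $\phi(x)=E\hat\phi(x+Z)$ satisfies $\phi'(0)=1$, and*
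$$\sup_{(1-2\eta)x^2\ge\mu^2}|\phi(x)|\le Ce^{-(A-3\eta)\mu^2},\qquad E\hat\phi'(Z)^2\le Ce^{2(B+\eta\theta^2)\mu^2}.$$

**Proof.** Put $\psi(u)=i(\tanh u-R^2u)$ and
$$f(x)=\int_{\mathbb R}\exp\big\{\mu^2\psi(u)-\eta\mu^2(u+i\theta)^2-\zeta(u)x/2\big\}\,du.$$
The Gaussian factor allows the contour to be shifted to any line with $-\pi/2<\operatorname{Im}u\le0$.

*The value at zero.* For real $u$,
$$\operatorname{Re}\psi(u-i\theta)=\frac{\sin2\theta}{\cosh2u+\cos2\theta}-R^2\theta\le-B.$$
Moreover, $\psi(-i\theta)=-B$, $\psi'(-i\theta)=0$ and $\psi''(-i\theta)=-2R^2\tan\theta$. Shift to $\operatorname{Im}u=-\theta$ and rescale the real part by $\mu$. Dominated convergence gives
$$\mu e^{B\mu^2}f(0)\longrightarrow\sqrt{\pi/(\eta+R^2\tan\theta)}.\tag{A.7}$$

*The values for $x\ge\mu^2$.* We have $\psi-\zeta/2=-1/(2\zeta)-iR^2u$ and $\operatorname{Re}\zeta\ge0$. Hence $\operatorname{Re}(\mu^2\psi-\zeta x/2)\le\mu^2R^2\operatorname{Im}u$. Letting the contour approach $\operatorname{Im}u=-\pi/2$ gives
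$$|f(x)|\le C\mu^{-1}e^{(-\pi R^2/2+3\eta)\mu^2}.\tag{A.8}$$

Now set
$$\phi_0(z)=ze^{-\eta z^2/2}f((1-2\eta)z^2)/f(0).$$
Then $\phi_0'(0)=1$, and (A.7)–(A.8) give the required supremum bound for $\phi_0$. Using the real contour, $\phi_0$ is an integral of the functions $g_\lambda(z)=ze^{-\lambda z^2/2}$ against a complex measure on
$$\mathcal D_\eta=\{|\lambda|\le1-\eta,\ \operatorname{Re}\lambda\ge\eta\}.$$
By (A.7), this measure has total variation at most $Ce^{(B+\eta\theta^2)\mu^2}$.

*Approximation by the mean of a bounded function.* Use the norm $\|g\|_*=\|g'\|_{\mathcal F}+\sup_{\mathbb R}|g|$. The map $\lambda\mapsto g_\lambda$ is holomorphic in this norm on the open half-disc $\{|\lambda|<1,\operatorname{Re}\lambda>0\}$. In particular, $\|\phi_0\|_*\le Ce^{(B+\eta\theta^2)\mu^2}$.

Let $\lambda(\nu)$ map the unit disc conformally onto the half-disc, with $\lambda(0)=1/2$. Truncate the Taylor series of $g_{\lambda(\nu)}$ in $\nu$ at degree $L$. By Cauchy's estimates, the error in $\|\cdot\|_*$ is at most $Ce^{-cL}$, uniformly for $\lambda(\nu)\in\mathcal D_\eta$.

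The Taylor coefficients are also Cauchy integrals over a fixed small circle on which $|\lambda(\nu)-1/2|\le1/4$. For such $\lambda$, a Gaussian integral gives $g_\lambda(x)=E\hat g_\lambda(x+Z)$, where
$$\hat g_\lambda(x)=(1-\lambda)^{-3/2}x\exp\Big\{-\frac{\lambda x^2}{2(1-\lambda)}\Big\}.$$
Since $\operatorname{Re}\{\lambda/(1-\lambda)\}\ge1/3$, these functions and their first three derivatives are uniformly bounded.

Take $L=\lceil C\mu^2\rceil$ with $C$ large, and integrate the truncated series against the measure representing $\phi_0$. We obtain $\phi_1=E\hat\phi_1(\cdot+Z)$ with $\|\phi_1-\phi_0\|_*\le e^{-A\mu^2}/2$. The function $\hat\phi_1$ and its first three derivatives are bounded by $e^{C\mu^2}$.

Finally, let $\hat\phi=\operatorname{Re}\hat\phi_1/\operatorname{Re}\phi_1'(0)$; the denominator is at least $1/2$. The last claim of the lemma follows from the Hermite expansion, which gives $E|\hat\phi_1'(Z)|^2=\|\phi_1'\|_{\mathcal F}^2$. $\square$

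**Proof of Theorem 4.** For the lower bound, apply Theorem 3 with any fixed radius larger than $R$, and then let this radius decrease to $R$.

For the upper bound, fix $\eta\in(0,1/4)$ and a radius $R_1\ge1$. Below, $A,B,\theta$ refer to $R_1$. Form the independent responses
$$y_1=y+\tilde\varepsilon/\sqrt\eta,\qquad y_2=y-\sqrt\eta\,\tilde\varepsilon,$$
and rescale so that $(1+\eta)\sigma^2=n$. Take $\hat\phi$ from Lemma 5 at
$$\mu_1=\mu\sqrt{(1-2\eta)/(1+\eta)}.$$
Its supremum bound then covers every nonzero $\beta_j$. Let $D=e^{C\mu^2}$ bound its derivatives.

Compute $\hat b$ from $X^+y_1$ with $m=\lceil s/\omega^2\rceil$, adjusting $v$ to the noise level of $y_1$. The error $h=\hat b-\beta$ is $k$-sparse with $k=2m$. By Lemma 1(a) and (A.1), $E\|h\|^q\le C_q(s\log p)^{q/2}$. Put
$$\tilde z=\hat b+X'(y_2-X\hat b)/n=\beta+d+\xi,\qquad d=(I_p-G)h,$$
where $\xi\sim N(0,G)$ is independent of $h$. With $r$ from Lemma 4, define
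$$T=(a-r)'X^+y+\sum_jr_j\{\tilde z_j-\hat\phi(\tilde z_j)\}.$$
The first term is unbiased for $(a-r)'\beta$ and has bounded variance. Given $h$, the sum has mean
$$\Phi(h)=\sum_jr_jg(\beta_j+d_j),\qquad g(x)=x-\phi(x).$$
Since $g$ is odd and $g'(0)=0$, we have $|g(x)|\le D|x|^3$ and $|g'(x)|\le D\min(2,|x|)$.

*Bias.* Let $\mathcal J$ consist of $\mathcal S=\operatorname{supp}\beta$ and the indices of the $k$ largest $|d_j|$. Put $\delta_k=c_4\sqrt{k\log p/n}$. Assumption 3 gives $\|d\|_{(k)}\le\delta_k\|h\|$, so
$$\sum_{j\in\mathcal J}|d_j|\le2\sqrt k\,\delta_k\|h\|,\qquad \max_{j\notin\mathcal J}|d_j|\le\delta_k\|h\|/\sqrt k.$$
Also $\|d\|\le c_2\|h\|$. Using the derivative bound on $\mathcal J$ and the cubic bound elsewhere,
$$|\Phi(h)-r'\beta|\le\frac C{\sqrt n}\Big\{\sum_{j\in\mathcal S}|\phi(\beta_j)|+D\sqrt k\,\delta_k\|h\|+\frac{D\delta_k\|h\|^3}{\sqrt k}\Big\}.$$

*Variance.* Given $h$, the Poincaré inequality bounds the variance of the sum by
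$$c_2\sum_jr_j^2E\{1-\hat\phi'(\beta_j+d_j+Z)\}^2\le C\Big\{1+E\hat\phi'(Z)^2+\frac{D^2(s+\|h\|^2)}n\Big\}.$$
Here we used $|\hat\phi'|\le D$ on $\mathcal S$, and $|\hat\phi'(d_j+Z)-\hat\phi'(Z)|\le D|d_j|$ elsewhere.

Next, $\|\nabla\Phi(h)\|\le CD\sqrt{(s+\|h\|^2)/n}$. On $\mathcal E_1$, the vector $h$ is Lipschitz in the first-stage noise and $\|h\|^2\le Cs\log p$. Applying (A.1)–(A.2) to $\Phi(h)-\Phi(0)$ gives $\operatorname{Var}\Phi(h)\le CD^2s\log p/n$.

In the original units, we have proved
$$|ET-a'\beta|\le C\frac{\sigma s}n\Big\{e^{-(A-3\eta)\mu_1^2}+e^{C\mu^2}\sqrt{s/n}\,\log^2p\Big\},\tag{A.9}$$
$$\operatorname{Var}T\le C\frac{\sigma^2}n\Big\{e^{2(B+\eta\theta^2)\mu^2}+e^{C\mu^2}\frac{s\log p}n\Big\}.\tag{A.10}$$
Under the hypotheses of the theorem, the second term in each bound is negligible.

If $R=1$, take $R_1=1$. Then $B=\theta=0$, and the variance constraint holds eventually because $V\to\infty$. If $R>1$, take $R_1<R$ and $\eta$ so small that $2(B+\eta\theta^2)<A_{\rm out}(R)$. Letting $\eta\downarrow0$, and then $R_1\uparrow R$ in the second case, completes the proof. $\square$

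### A.4 Inference

**Proof of Theorem 5.** (i) By (4),
$$\hat T-a'\beta=(a-r)'X^+\varepsilon+(T_r-r'\beta).$$
The first term is exactly $N(0,\mathrm{se}^2)$, and $\mathrm{se}\ge\sigma\|Qa\|/\sqrt{c_2n}$. Since $\|r\|_{(2m)}\le C\|Qa\|\sqrt{m/n}$, Theorem 2 gives
$$\frac{\{E(T_r-r'\beta)^2\}^{1/2}}{\mathrm{se}}\le C\Big\{\sqrt{\ell/n}\,(se^{C\ell-c\mu^2}+1)+\sqrt{m/n}\Big\}.$$
If $m/n\to0$ slowly enough, then $s\le\omega^2m$ eventually and this bound tends to zero.

(ii) We may assume that $a$ is a unit null vector. Indeed, shift an interval for $a'\beta$ by $-a'X^+y$ and widen it by a large multiple of $\sigma\|a\|/\sqrt n$. This gives a root-$n$ interval for $a'Q\beta$ with coverage still bounded above $1/2$.

Passing to a subclass, and halving $\eta_0$ if necessary, we may also assume that
$$s\le n/\log^2n,\qquad \mu^2=(1-\eta_0)\pi^{-1}\log(s^2/n).$$
Fix $R>1$ so close to one that $A\mu^2\le(1-\eta_0/2)\log(s/\sqrt n)$.

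Use the priors and units from the proof of Theorem 3, with two changes. First, take $\Gamma=J/(M\sqrt p)$, where $M\to\infty$ so slowly that
$$M\le(s/\sqrt n)^{\eta_0/4},\qquad M\{(s/p)^{1/4}+e^{-B\mu^2}\}\to0.$$
Lemma 3 applies for all large $n$. Second, on $\mathcal H$, replace each $Y_i$ by the constant $EY$. This leaves $m_1$ unchanged and replaces $EY^q$ by $(EY)^q$ in the $\mathcal H$-coordinates of $m_q$. It therefore adds only $O(\Gamma^{-2})$ inside the braces in (A.6).

Apply (A.6) to tests and sum over the $J$ sign changes. The laws of $y$ under the all-plus and all-minus priors have total variation distance at most
$$CM\{(s/p)^{1/4}+e^{-B\mu^2}+\Gamma^{-2}\}\to0.$$

Under these priors, $a'\beta=\Lambda\sum_{k\in\mathcal H}a_k\pm\Xi$ for a common random variable $\Xi$. Given the indices, its mean is $(EY)\Sigma_1$. Here $\Sigma_1$ is obtained from $\Sigma_0=\sum_i|a_{K_i}|$ by deleting the terms with a repeated index outside $\mathcal H$.

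The sum $\Sigma_0$ has mean $J/\sqrt p\to\infty$ and variance at most $J/\sqrt p$. By (A.4), $E(\Sigma_0-\Sigma_1)\le(J/\sqrt p)\sqrt{s/p}$. Thus $\Sigma_1=(1+o_p(1))J/\sqrt p$. The conditional variance of $\Xi$ has expectation at most $2\mu^2\sqrt{s/p}=O(1)$. Since $\Gamma EY\ge1/2$, it follows that $\Pr(\Xi\ge M/3)\to1$.

Under the all-plus prior, an interval with coverage $1-\alpha-o(1)$ must therefore reach $M/3$ beyond the common centre on both sides with probability at least $1-2\alpha-o(1)$. Its worst-case expected length diverges in units of $\sigma/\sqrt n$, which proves (ii).

(iii) It suffices to treat $\mu^2=(1+\eta_0)\pi^{-1}\log(s^2/n)$. Apply (A.9)–(A.10) to $Qa/\|Qa\|$ with $R_1=1$. Choose $\eta$ so small that
$$(\pi/2-3\eta)\mu_1^2\ge\log(s/\sqrt n).$$
If $\delta$ is small enough, then
$$(s/\sqrt n)\,e^{C\mu^2}\sqrt{s/n}\,\log^2p\le n^{C'\delta-1/4}\log^2p\to0.$$
Both the bias and the standard deviation are consequently $O(\sigma/\sqrt n)$. Multiplying by $\|Qa\|$ and adding $a'X^+y$ gives an estimator of $a'\beta$ with mean squared error at most $C\sigma^2\|a\|^2/n$. Chebyshev's inequality supplies the interval. $\square$
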